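# Hypothesis Transfer Learning with Heavy-Tailed Covariates: Exact Limit Laws and Unavoidable Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis transfer learning (HTL) fits a target classifier while penalizing its distance to a source hypothesis. Its theory assumes bounded features, yet surrogate losses for HTL have been compared on Student covariates. We determine what the linear HTL algorithm converges to on such data. Let $\nu$ be the tail index of the covariates and $p$ the growth index of the loss. If $p<\nu$, the algorithm is consistent as the penalty vanishes. If $p>\nu$, as is always the case for the exponential loss, the classifier stays random: it converges in law to the solution of a convex program driven by the extreme observations. For Student classes in dimension $d$ we compute this law. The angle $\alpha$ between the limiting classifier and the centre of its law satisfies

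$$\mathbb E\sin^2\alpha=\frac{d-1}{d}\cdot\frac{2\gamma}{1+2\gamma},\qquad \gamma=\frac1\nu-\frac1p .$$

We deduce that transfer from a fixed linear source is never positive in the limit, apart from one degenerate source that we do not treat. A Bayes-optimal source can raise the limiting error from nearly $0$ to nearly $1/2$.

## 1. Introduction

A classifier trained on one population is often reused on another, without the data on which it was trained. The usual way to do so is to minimize the empirical target risk plus a penalty on the deviation from the source hypothesis. Kuzborskij and Orabona (2013, 2017) showed that this procedure generalizes faster when the source has small target risk.

Aghbalou and Staerman (2023) extended the stability analysis of the procedure to the standard classification losses, and asked which loss one should use. Their bounds favour the exponential and quadratic losses when the source is good, and the logistic and softplus losses when it is poor. These bounds require a bounded kernel and a bounded source. Their simulations, on the other hand, use a linear source and Student covariates with $2.5$ degrees of freedom. In that model every nonzero linear score has infinite exponential risk, so the population version of the linear problem is solved by the zero vector. This does not determine the behaviour of the classifier, which depends only on the direction of the learnt vector. We therefore ask: *which classifier does HTL learn when the surrogate risk is infinite, and what remains of the source in it?*

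Consistency theorems for the exponential loss concern bounded features (Bartlett and Traskin, 2007; Telgarsky, 2012). The failures of convex losses found by Long and Servedio (2010) occur already at the population level, and they affect the logistic loss too. The closest model to ours is that of Adomaityte et al. (2023), who study the classification of two heavy-tailed clouds by the replica method, with dimension proportional to the sample size. Takanami et al. (2026) consider high-dimensional features with independent heavy-tailed entries. Neither work concerns transfer. For regression with infinite-variance *noise*, Agiropoulos (2026) shows that a least squares estimator penalized towards a source ends up with the risk of that source. With heavy-tailed *covariates* we find that the risk of the source is not retained.

Our limit theorem combines point process convergence with convexity, a method due to Davis et al. (1992) and applied to linear programs by Knight (2001) and Chernozhukov (2005). For quadratic losses, a random limit is to be expected from the behaviour of sample covariances under infinite variance (Meerschaert and Scheffler, 1999). For the exponential loss, our limit is a vertex of a random polytope whose polar was studied by Davis et al. (1987) and Kabluchko et al. (2019). Those works compute quantities such as face numbers and volumes. We need the law of the optimal direction, which to our knowledge is new, and finding it is the main step of this paper.

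**Contributions.** We obtain the limit of the HTL algorithm for regularly varying covariates and losses that grow faster than the tail index allows (Theorem 3.2). For the exponential loss, we show that the source is preserved only by a penalty exponentially large in $n^{1/\nu}$ (Proposition 3.3). For Student classes, we identify the law of the limiting direction in every dimension, prove that its density decreases away from its centre, and compute its second moments and its high-dimensional limit (Theorem 3.5). This orders the sources by their limiting error, and learning without a source comes first (Theorem 4.1).

## 2. Background and Preliminaries

Throughout, $d\ge2$, $|x|$ is the Euclidean norm, $[x]=x/|x|$, and $\Rightarrow$ denotes convergence in law.

### 2.1 Hypothesis Transfer Learning

We observe i.i.d. target pairs $(X_i,Y_i)\in\mathbb R^d\times\{-1,1\}$, $i\le n$, and a fixed linear source $h_S(x)=v\cdot x$. The loss $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $c_0=-\phi'(0)>0$. With the linear kernel and $\lambda_n>0$, the HTL algorithm returns

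$$\hat w_n=\arg\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\phi(Y_i\,w\cdot X_i)+\lambda_n|w-v|^2. \tag{2.1}$$

Learning without a source corresponds to $v=0$. We write $\mathcal R[w]=\mathbb E\,\phi(Yw\cdot X)$ for the surrogate risk and $L(w)=\mathbb P(Yw\cdot X\le0)$ for the classification error.

### 2.2 Heavy Tails and Their Extremes

Put $U=-YX$.

**Assumption 1.** There are $\nu>1$, a sequence $a_n\to\infty$ and a measure $\Lambda$ on $\mathbb R^d\setminus\{0\}$ with a positive density, such that $\Lambda(tA)=t^{-\nu}\Lambda(A)$ for $t>0$ and

$$n\,\mathbb P(U/a_n\in A)\to\Lambda(A)<\infty$$

for every Borel set $A$ bounded away from $0$ with $\Lambda(\partial A)=0$.

Then $a_n=n^{1/\nu+o(1)}$ and $\mu=\mathbb E[YX]$ exists. Moreover, the point process $\{U_i/a_n\}_{i\le n}$ converges in law to a Poisson process $\Pi$ of intensity $\Lambda$ (Resnick, 1987, Proposition 3.21).

**Definition 2.1.** For $\nu<p<\infty$, let

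$$Q_p(\theta)=\sum_{\xi\in\Pi}(\theta\cdot\xi)_+^p .$$

Let $Q_\infty$ be $0$ on $K=\{\theta:\theta\cdot\xi\le1\text{ for all }\xi\in\Pi\}$ and $+\infty$ elsewhere. For $e\neq0$, let $\Theta_p(e)$ be the minimizer of $Q_p(\theta)-e\cdot\theta$.

By Lemma A.1, this minimizer is almost surely unique and satisfies $e\cdot\Theta_p(e)>0$. Its direction is unchanged when $e$ or $\Pi$ is multiplied by a positive constant.

### 2.3 Working Framework

The exact computations are made in the following model.

**Assumption 2.** The label $Y$ is uniform and $YX=\mu+\Sigma^{1/2}W$. Here $\mu\ne0$, $\Sigma$ is positive definite, and $W$ is a standard multivariate Student vector with $\nu>1$ degrees of freedom, independent of $Y$.

Assumption 1 then holds with $a_n=n^{1/\nu}$ and $\Lambda(dx)\propto|\Sigma^{-1/2}x|^{-d-\nu}dx$. Let $F_\nu$ be the Student distribution function, $\Delta=|\Sigma^{-1/2}\mu|$ and $e_*=[\Sigma^{-1/2}\mu]$. For $w\neq0$,

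$$L(w)=F_\nu\big(-\Delta\,[\Sigma^{1/2}w]\cdot e_*\big). \tag{2.2}$$

The Bayes classifier is linear, with $w\propto\Sigma^{-1}\mu$ and error $L^*=F_\nu(-\Delta)$. None of the failures below is therefore due to the choice of hypothesis class.

## 3. Asymptotic Analysis

### 3.1 Slowly Growing Losses

We first record, for comparison, what happens when the risk is finite. The argument is classical; see Li and Duan (1989).

**Proposition 3.1.** *Suppose that Assumption 2 holds, that $\phi(x)=O(|x|^q)$ as $|x|\to\infty$ for some $q<\nu$, and that $\lambda_n\to\lambda<\infty$. Then $\mathcal R$ has a unique minimizer $w^*$, which is a positive multiple of $\Sigma^{-1}\mu$. Almost surely, $\hat w_n$ converges to the minimizer of $\mathcal R[w]+\lambda|w-v|^2$.*

*In particular, $L(\hat w_n)\to L^*$ if $\lambda=0$ or $v=w^*$. If $\lambda>0$, $v=0$ and $\mu$ is not an eigenvector of $\Sigma$, the limiting error exceeds $L^*$.*

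*Proof.* See Appendix B.1.

For these losses a good source helps, and a poor one is forgotten as the penalty vanishes.

### 3.2 Fast Growing Losses

**Assumption 3.** The loss is non-increasing, and there is $p\in(\nu,\infty]$ such that $\phi(-tx)/\phi(-t)\to x^p$ as $t\to\infty$, for all $x>0$. Here $x^\infty$ is $0$, $1$ or $\infty$ according as $x<1$, $x=1$ or $x>1$.

**Assumption 4.** We have $\lambda_n\to\lambda\in[0,\infty]$ and $n(1+\lambda_n)=o(\phi(-\delta a_n))$ for every $\delta>0$. The vector

$$b=c_0\mu+2\lambda v\quad(\lambda<\infty),\qquad b=v\quad(\lambda=\infty)$$

is nonzero.

Under Assumptions 1 and 3, the growth condition on $\lambda_n$ is automatic when $\lambda<\infty$. For the exponential loss it only asks that $\log(1+\lambda_n)=o(a_n)$. When $\mu\ne0$, the condition $b\neq0$ excludes at most one source.

**Theorem 3.2.** *Under Assumptions 1, 3 and 4, there is a deterministic positive sequence $\varepsilon_n\to0$ such that*

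$$\hat w_n/\varepsilon_n\ \Rightarrow\ \Theta_p([b]).$$

*For the exponential loss with $\lambda<\infty$, we have $\varepsilon_n\sim(1-1/\nu)(\log n)/a_n$.*

*Proof.* See Appendix B.2.

The learnt correction $\hat w_n-v$ thus cancels the source. In the small vector that is left, the source and the bulk of the sample act only through the direction of $b$. Everything else is decided by the extreme observations. For the exponential loss, we can say how large a penalty is needed to prevent this.

**Proposition 3.3.** *Suppose that Assumption 1 holds, $\phi(x)=e^{-x}$, $v\ne0$ and $(\log\lambda_n)/a_n\to c\in(0,\infty]$. If $c<\infty$, then $\hat w_n$ converges in law to the Euclidean projection of $v$ onto $cK$. If $c=\infty$, then $\hat w_n\to v$ in probability.*

*Proof.* See Appendix B.2.

### 3.3 The Law of the Limiting Direction

Let $u(e)=[\Theta_p(e)]$, where $e$ is a unit vector and $\Pi$ has the isotropic intensity $|x|^{-d-\nu}dx$. Under Assumption 2, the change of variable $\theta\mapsto\Sigma^{1/2}\theta$ in Theorem 3.2 gives

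$$[\Sigma^{1/2}\hat w_n]\ \Rightarrow\ u\big([\Sigma^{-1/2}b]\big). \tag{3.1}$$

By rotational symmetry,

$$u(e)=e\cos\alpha+\omega\sin\alpha,$$

where $\alpha\in[0,\pi/2)$, and $\omega$ is independent of $\alpha$ and uniform on the unit sphere of $e^\perp\cong\mathbb R^{d-1}$. The law of $\alpha$ depends only on $(d,\nu,p)$. Set

$$\beta=\frac\nu p\in[0,1),\qquad \gamma=\frac1\nu-\frac1p,\qquad \kappa=\frac1{1+2\gamma}.$$

The program of Definition 2.1 has no closed-form solution, but one transform of its law can be computed. Let $\sigma^{-2}\sim\chi^2_{\nu+1}$, let $N$ be an independent standard normal variable, and define, with principal powers,

$$C(t)=(\nu-\beta)\,\frac{\mathbb E[\sigma^2(1+it\sigma N)^{\beta-1}]}{\mathbb E[(1+it\sigma N)^{\beta}]}.$$

This function is real and does not depend on $d$.

**Lemma 3.4.** *The function $C$ is continuously differentiable on $(0,\infty)$, and for all $t>0$,*

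$$\mathbb E\big[(\cos\alpha+it\,\omega_1\sin\alpha)^{-d}\big]=\big(C(t)+tC'(t)\big)\,C(t)^{d-2}.$$

*Proof.* See Appendix B.3.

Inverting this transform gives the main result of the section.

**Theorem 3.5.** *Let $d\ge2$ and $1<\nu<p\le\infty$.*

*(i) On the open hemisphere centred at $e$, the direction $u(e)$ has a density $g(\tan\alpha)$ with respect to surface measure, and $g$ is positive and strictly decreasing. More precisely,*

$$g(|z|)\ \propto\ \mathbb E\big[\operatorname{Vol}(S)\,\mathbf 1\{z\in S\}\big],\qquad z\in\mathbb R^{d-1},$$

*where $S$ is the simplex spanned by $d$ independent points with law proportional to the measure (B.6). For $p=\infty$ these points have density proportional to $(1+|y|^2)^{-(d+\nu)/2}$. For $p=\infty$ and $d=2$, the density of $u(e)$ is proportional to $\cos^\nu\alpha$.*

*(ii) In every dimension,*

$$\mathbb E\big[u(e)u(e)^\top\big]=\kappa\,ee^\top+(1-\kappa)\frac{I_d}{d},\qquad\text{so that}\qquad\mathbb E\sin^2\alpha=\frac{d-1}d\cdot\frac{2\gamma}{1+2\gamma}.$$

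*(iii) As $d\to\infty$ with $\nu$ and $p$ fixed, $\tan^2\alpha\to2\gamma$ in probability.*

*Proof.* See Appendix B.4.

By (ii), the limit has the same second moments as a vector that equals $e$ with probability $\kappa$ and is uniform on the sphere otherwise. The weight $\kappa$ depends on neither the dimension, the separation of the classes, the penalty, nor the source.

### 3.4 Constants for Popular Losses

| Loss | $p$ | Deterministic limit | Random limit | $\kappa$ |
|---|---|---|---|---|
| Logistic, softplus | $1$ | all $\nu>1$ | never | – |
| Squared hinge, MSE | $2$ | $\nu>2$ | $1<\nu<2$ | $\nu/2$ |
| Exponential | $\infty$ | never | all $\nu>1$ | $\nu/(\nu+2)$ |

*Table 1. The limiting classifier under Assumption 2, for a fixed penalty.*

**Remark 3.6 (mean squared error).** The loss $(1-x)^2$ is not monotone, but the proofs cover it. In Appendix B.2 it has $\rho(t)=t^2$, so the limit is $Q_2$ with $\Pi$ replaced by $\Pi\cup(-\Pi)$. In the isotropic case, the points of this process in an open half-space form a Poisson process of twice the intensity. Appendix B.3 therefore applies unchanged.

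## 4. Classification Error of HTL with Fast Growing Losses

### 4.1 Negative Transfer

**Theorem 4.1.** *Suppose that Assumptions 2, 3 and 4 hold, and let $\vartheta\in[0,\pi]$ be the angle between $\Sigma^{-1/2}b$ and $\Sigma^{-1/2}\mu$. Then*

$$L(\hat w_n)\ \Rightarrow\ L_\vartheta:=F_\nu\big(-\Delta(\cos\alpha\cos\vartheta+\omega_1\sin\alpha\sin\vartheta)\big).$$

*(i) The variable $L_\vartheta$ has no atoms, and $L_\vartheta>L^*$ almost surely.*

*(ii) If $\vartheta<\vartheta'$, then $L_\vartheta$ is stochastically smaller than $L_{\vartheta'}$, and $\mathbb EL_\vartheta<\mathbb EL_{\vartheta'}$.*

*(iii) As $d\to\infty$ with $\nu,p,\Delta,\vartheta$ fixed, $L_\vartheta\to F_\nu(-\sqrt\kappa\,\Delta\cos\vartheta)$ in probability.*

*Proof.* See Appendix B.5.

Learning without a source, with any finite $\lambda$, has $b=c_0\mu$ and hence $\vartheta=0$. By (ii), **no source improves on it, at any quantile of the limiting error**. Transfer is strictly negative unless $b$ is a positive multiple of $\mu$.

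### 4.2 A Perfect Source

A source is harmless when it points along $\mu$, whereas it is accurate when it points along $\Sigma^{-1}\mu$. Suppose that $0<\lambda<\infty$ and that $\mu$ is not an eigenvector of $\Sigma$. Then the Bayes-optimal source $w^*$ of Proposition 3.1 strictly helps the logistic loss and strictly harms the exponential loss. The harm done by a Bayes-optimal source can be almost total.

**Corollary 4.2.** *Fix $d\ge2$, $\nu>1$, a constant penalty $\lambda>0$ and $\epsilon>0$. There are a target satisfying Assumption 2 and a Bayes-optimal source $v$, with $L(v)<\epsilon$, for which*

- *the exponential loss without the source has $\lim_n\mathbb EL(\hat w_n)<\epsilon$;*
- *the logistic loss with the source has $\limsup_n\mathbb EL(\hat w_n)<\epsilon$;*
- *the exponential loss with the source has $\lim_n\mathbb EL(\hat w_n)>\frac12-\epsilon$.*

*Proof.* See Appendix B.5.

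These results do not contradict the bounds of Aghbalou and Staerman (2023). They show that boundedness cannot be dropped from the advice to use the exponential loss when the source is good. Since $\nu$ is arbitrary, no finite number of moments can replace it.

## 5. The Simulation Design Revisited

The design of Aghbalou and Staerman (2023) has $d=2$, $\nu=2.5$, $\Sigma=I_2$ and $\lambda=1$. Consider it with the linear kernel and a source without intercept. Four of their five losses then fall under Proposition 3.1. For the exponential loss, the signed angle between $\hat w_n$ and $\mu+2v$ converges to the law on $(-\pi/2,\pi/2)$ with density proportional to $\cos^{2.5}\alpha$, for which $\mathbb E\sin^2\alpha=2/9$.

This dispersion is present even when the source and target are perfectly aligned. The design thus confounds two weaknesses of the exponential loss: its sensitivity to the source and its sensitivity to the tails. The statement is asymptotic, and we make no claim about its accuracy at their sample size $n=100$.

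## 6. Conclusion

When the loss grows faster than the tail index allows, linear HTL discards its source and converges to a random classifier. For Student classes, we found the law of this classifier in every dimension and showed that a source can only move it away from the Bayes rule. We have not treated the critical case $p=\nu$, the degenerate case $b=0$, nonlinear sources, or sources rescaled with $n$. Our high-dimensional statements take $n\to\infty$ first.

## Appendix A. Preliminary Results

We use five standard facts.

**(F1) Convex minimizers** (Rockafellar and Wets, 1998, 7.17, 7.32, 7.33). Let convex functions $G_n$ converge on a dense subset of $\mathbb R^d$ to a lower semicontinuous convex function $G:\mathbb R^d\to(-\infty,\infty]$ whose domain has nonempty interior. If $G$ has a unique minimizer, then minimizers of $G_n$ converge to it.

**(F2) Mecke's formula** (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Pi$ with diffuse intensity $\Lambda$, summing over ordered tuples of distinct points,

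$$\mathbb E\sum f(x_1,\dots,x_k;\Pi)=\int\mathbb Ef(x_1,\dots,x_k;\Pi\cup\{x_1,\dots,x_k\})\,d\Lambda^{\otimes k}.$$

**(F3) Monge–Ampère measures** (Figalli, 2017, Chapter 2). For a convex $C^1$ function $Q$, the set function $E\mapsto\operatorname{Vol}(\nabla Q(E))$ is a measure. It has density $\det\nabla^2Q$ on open sets where $Q$ is $C^2$, and it is vaguely continuous under locally uniform convergence of $Q$.

**(F4) The Cauchy–Binet identity.** If $\zeta$ is a possibly complex measure on $\mathbb R^d$ with finite second moments, then

$$\det\int yy^\top d\zeta=\frac1{d!}\int\det(y_1,\dots,y_d)^2\,d\zeta^{\otimes d}.$$

**(F5) Feynman's formula.** If $D$ is uniform on the standard simplex and $\operatorname{Re}\tau_j>0$ for all $j$, then $\prod_{j=1}^d\tau_j^{-1}=\mathbb E(\sum_jD_j\tau_j)^{-d}$.

**Lemma A.1.** *Almost surely, $K$ is a polytope with $0$ in its interior, and for $\nu<p<\infty$ the function $Q_p$ is $C^1$, strictly convex and superlinear. For each $e\ne0$ and $p\in(\nu,\infty]$, almost surely $\Theta_p(e)$ is unique and $e\cdot\Theta_p(e)>0$. Moreover, $\Theta_p(e)\to\Theta_\infty(e)$ almost surely as $p\to\infty$.*

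*Proof.* Almost surely, $\Pi$ has finitely many points outside each ball around $0$, meets every nonempty open cone, and satisfies $\sum|\xi|^p<\infty$ for all $p>\nu$. Hence $K$ is bounded, contains a ball around $0$, and is cut out by finitely many constraints. Likewise, $Q_p$ is $C^1$, homogeneous of degree $p>1$ and positive away from $0$.

If $\theta\ne0$ and $\theta'\neq\theta$, some $\xi\in\Pi$ has $\theta\cdot\xi>0$ and $\theta'\cdot\xi\ne\theta\cdot\xi$. This gives strict convexity. For $p<\infty$ we then have $e\cdot\Theta_p=pQ_p(\Theta_p)>0$.

For $p=\infty$, positivity follows from $0\in\operatorname{int}K$. A non-unique optimum would place $e$ in the span of at most $d-1$ points of $\Pi$. This has probability zero because $\Lambda$ has a density. Finally, $Q_p\to Q_\infty$ off $\partial K$, and (F1) gives the last claim. ∎

The next proof adapts the entering and leaving argument used by Liu (1990) for simplicial depth.

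**Lemma A.2.** *Let $y_1,\dots,y_d$ be i.i.d. in $\mathbb R^{d-1}$, with mean zero and a positive density, and let $S$ be their convex hull. For every unit vector $\omega$, the function $G(t)=\mathbb E[\operatorname{Vol}(S)\mathbf 1\{t\omega\in S\}]$ is strictly decreasing on $[0,\infty)$.*

*Proof.* Fix $0\le t_1<t_2$. The facet $F_j$ opposite to $y_j$ lies in a hyperplane $\{y:n_j\cdot y=h_j\}$, where we choose the unit normal so that $n_j\cdot\omega>0$. Let $E_j$ be the event that the segment from $t_1\omega$ to $t_2\omega$ crosses $F_j$. Such a crossing enters $S$ exactly when $n_j\cdot y_j>h_j$. Thus, almost surely,

$$\mathbf 1\{t_2\omega\in S\}-\mathbf 1\{t_1\omega\in S\}=\sum_{j=1}^d\mathbf 1_{E_j}\operatorname{sign}(n_j\cdot y_j-h_j).$$

Multiply by $\operatorname{Vol}(S)=|F_j|\,|n_j\cdot y_j-h_j|/(d-1)$, where $|F_j|$ is the volume of the facet, equal to $1$ if $d=2$. The point $y_j$ is centred and independent of $(E_j,F_j,n_j,h_j)$, so

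$$G(t_2)-G(t_1)=-\frac d{d-1}\,\mathbb E\big[\mathbf 1_{E_1}|F_1|\,h_1\big].$$

This is negative, because $\mathbb P(E_1)>0$ and $h_1>0$ almost surely on $E_1$. ∎

The last lemma is a case of Laplace's integral for Gegenbauer polynomials.

**Lemma A.3.** *If $\omega$ is uniform on the unit sphere of $\mathbb R^{d-1}$ and $|a|<\pi/2$, then*

$$\mathbb E(\cos a+i\omega_1\sin a)^{-d}=\cos^2a-\frac{\sin^2a}{d-1}.$$

*Proof.* For $d=2$, both sides equal $\cos2a$. For $d\ge3$, the variable $\omega_1$ has density proportional to $(1-x^2)^{(d-4)/2}$. For real $s$, put $D=\cosh s+x\sinh s$ and $x'=(x\cosh s+\sinh s)/D$. Then $D^{-1}=\cosh s-x'\sinh s$ and

$$(1-x'^2)^{(d-4)/2}dx'=D^{2-d}(1-x^2)^{(d-4)/2}dx.$$

Hence

$$\mathbb E(\cosh s+\omega_1\sinh s)^{-d}=\mathbb E(\cosh s-\omega_1\sinh s)^2=\cosh^2s+\frac{\sinh^2s}{d-1}.$$

Both sides are analytic on the strip $|\operatorname{Im}s|<\pi/2$, where $\operatorname{Re}D>0$. Take $s=ia$. ∎

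## Appendix B. Technical Proofs of the Main Results

### B.1 Proof of Proposition 3.1

The risk $\mathcal R[w]=\mathbb E\phi(w\cdot\mu+|\Sigma^{1/2}w|W_1)$ is finite and differentiable. It is coercive, because $\phi(x)\ge c_0(-x)_+$ and $YX$ has a positive density.

It is also strictly convex. Indeed, $\phi$ is non-negative and differentiable at $0$ with negative slope, so there is $x_0\ne0$ in no neighbourhood of which it is affine. For $w\ne w'$, the point $x_0$ lies strictly between $Yw\cdot X$ and $Yw'\cdot X$ with positive probability. The convergence of $\hat w_n$ now follows from the law of large numbers and (F1).

For fixed $w\cdot\mu$, the risk is non-decreasing in $|\Sigma^{1/2}w|$. Hence $w^*$ is a multiple of $\Sigma^{-1}\mu$, and the multiple is positive because $\nabla\mathcal R[0]=-c_0\mu$.

At any multiple of $\Sigma^{-1}\mu$, the gradient of $\mathcal R$ is a multiple of $\mu$. For $\lambda>0$, such a point can solve $\nabla\mathcal R[w]+2\lambda w=0$ only if $\mu$ is an eigenvector of $\Sigma$. Together with (2.2), this proves the last claim. ∎

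### B.2 Proofs of Theorem 3.2 and Proposition 3.3

**Rescaling.** Let $\rho(t)=\phi(-t)-\phi(0)-c_0t$. This function is convex and non-negative, $\rho(t)=o(|t|)$ at $0$, and $\rho(-t)\le c_0t$ for $t\ge0$. Since $p>1$, we have $\rho(t)\sim\phi(-t)$ and $\rho(t)/t\uparrow\infty$ as $t\to\infty$.

Put $b_n=c_0\mu+2\lambda_nv$. For large $n$, choose $t_n>0$ with

$$\rho(t_n)/t_n=n|b_n|/a_n,\qquad\text{and set }\varepsilon_n=t_n/a_n .$$

Then $t_n\to\infty$. By Assumption 4, for every $\delta>0$ we eventually have $\rho(\delta a_n)/(\delta a_n)>n|b_n|/a_n$, so $\varepsilon_n\to0$. For the exponential loss, $t_n\sim\log(n|b_n|/a_n)$, which gives the stated equivalent.

In the objective of (2.1), substitute $w=\varepsilon_n\theta$, subtract the value at $0$, and divide by $\varepsilon_n|b_n|=\rho(t_n)/n$. We find that $\hat w_n/\varepsilon_n$ minimizes

$$G_n(\theta)=\sum_{i=1}^n\frac{\rho(t_n\,\theta\cdot U_i/a_n)}{\rho(t_n)}+\eta_n|\theta|^2-e_n\cdot\theta, \tag{B.1}$$

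where

$$\eta_n=\frac{\lambda_n\varepsilon_n}{|b_n|}\to0,\qquad e_n=\frac{c_0\,n^{-1}\sum_iY_iX_i+2\lambda_nv}{|b_n|}\to[b]\quad\text{a.s.}$$

**The small points are negligible.** For $R\ge1$ and $\delta\le1/R$, let $D_n(R,\delta)$ be the supremum over $|\theta|\le R$ of the part of the sum in (B.1) with $|U_i|\le\delta a_n$.

Let $\bar\rho(s)=\max(\rho(s),\rho(-s))$ and fix $q\in(\nu,p)$. There is $s_0$ such that $\bar\rho(s)=\rho(s)$ and $\rho(2s)\ge2^q\rho(s)$ for $s\ge s_0$. Hence $\bar\rho(s)/\rho(t)\le(2s/t)^q$ for $s_0\le s\le t$, and

$$\mathbb ED_n(R,\delta)\le\frac1{|b_n|}\mathbb E\Big[\frac{\bar\rho(R\varepsilon_n|U|)}{\varepsilon_n};\,R\varepsilon_n|U|\le s_0\Big]+(2R)^q\,n\,\mathbb E\Big[\frac{|U|^q}{a_n^q};\,|U|\le\delta a_n\Big].$$

The first integrand is bounded by a constant times $|U|$. The first term therefore tends to $0$ if $\varepsilon_n\to0$, by dominated convergence, and also if $|b_n|\to\infty$. By Karamata's theorem, the second term converges to a constant times $\delta^{q-\nu}$. Thus

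$$\lim_{\delta\to0}\limsup_n\ \mathbb ED_n(R,\delta)=0. \tag{B.2}$$

**Passage to the limit.** Consider jointly the point process $\{U_i/a_n\}$, the vector $e_n$, and the variables $D_n(R,1/j)$ for integers $j\ge R\geq 1$. By tightness and Skorokhod's theorem, any subsequence has a further subsequence along which we may assume that they all converge almost surely. By (B.2) and Fatou's lemma, the limits of $D_n(R,1/j)$ decrease to $0$ as $j\to\infty$.

The finitely many points of norm above $1/j$ converge to the corresponding points of $\Pi$. If $x_n\to x$, then $\rho(t_nx_n)/\rho(t_n)\to x_+^p$, except possibly when $p=\infty$ and $x=1$. Consequently $G_n(\theta)\to Q_p(\theta)-[b]\cdot\theta$ for every $\theta$ if $p<\infty$, and for every $\theta\notin\partial K$ if $p=\infty$. Lemma A.1 and (F1) prove Theorem 3.2.

**Proposition 3.3.** If $c<\infty$, then $|b_n|\to\infty$, $\varepsilon_n\to c$, $\eta_n\to c/(2|v|)$ and $e_n\to[v]$. The same argument shows that $\hat w_n/\varepsilon_n$ converges in law to the minimizer of $c|\theta|^2-2v\cdot\theta$ over $K$. This minimizer is the projection of $v/c$ onto $K$, which gives the claim.

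If $c=\infty$, compare the objective at $\hat w_n$ and at $v$:

$$\lambda_n|\hat w_n-v|^2\le\exp\big(|v|\max_i|U_i|\big).$$

Since $\max_i|U_i|/a_n$ is tight, $\hat w_n\to v$ in probability. ∎

### B.3 Proof of Lemma 3.4

We exchange the roles of $e$ and $u(e)$ by a change of variables of Kac–Rice type. We then compute a Cauchy–Stieltjes transform, as in the theory of random means (Cifarelli and Regazzini, 1990; James et al., 2008).

Define a rotation invariant measure on $\mathbb R^{d-1}$, and its transform, by

$$\mathfrak g(dz)=(1+|z|^2)^{d/2}\,\mathbb P(\omega\tan\alpha\in dz),\qquad\hat{\mathfrak g}(k)=\int(1+ik\cdot z)^{-d}\,\mathfrak g(dz).$$

The left side of the lemma is $\hat{\mathfrak g}(k)$ with $|k|=t$. The proof will show that $\mathfrak g$ is finite.

Let $T$ be $\sigma$ times an independent standard Gaussian vector of $\mathbb R^{d-1}$. It has density proportional to $(1+|y|^2)^{-(d+\nu)/2}$, and it has finite variance because $\nu>1$. Write $\bar y=(1,y)$ and

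$$\tau=1+ik\cdot T,\qquad m(k)=\mathbb E\tau^\beta,\qquad A(k)=\mathbb E[\bar T\bar T^\top\tau^{\beta-1}].$$

By symmetry $m(k)$ is real, and it is positive because $\operatorname{Re}\tau^\beta>0$. We first prove that

$$\hat{\mathfrak g}(k)=(\nu-\beta)^{d-1}\,\frac{\det A(k)}{m(k)^d}. \tag{B.3}$$

**Step 1: change of variables, for $p<\infty$.** Let $Q=Q_p/p$ and

$$H(\theta)=(p-1)\sum_{\xi:\ \theta\cdot\xi>0}(\theta\cdot\xi)^{p-2}\xi\xi^\top .$$

The trace of $H$ is locally integrable, since $p>1$ and $\sum|\xi|^p<\infty$.

The Monge–Ampère measure of $Q$ has density $\det H$. To see this, first keep only finitely many points $\xi$. The gradient is then smooth on each relatively open cell of the arrangement of hyperplanes $\xi^\perp$. The cells of lower dimension therefore have null image, and (F3) gives the claim for the truncated sum. Vague continuity and monotone convergence of the determinants extend it to $Q$.

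By Lemma A.1, $\nabla Q$ is a homeomorphism of $\mathbb R^d$, homogeneous of degree $p-1$. Thus $\Phi(u)=[\nabla Q(u)]$ is a homeomorphism of the sphere, with inverse $e\mapsto u(e)$. For a Borel subset $E$ of the sphere, $\nabla Q$ maps

$$\{ru:\ u\in E,\ 0<r^{p-1}\le1/|\nabla Q(u)|\}$$

onto the unit sector over $\Phi(E)$. Computing its Monge–Ampère measure in polar coordinates shows that $\Phi$ has Jacobian

$$J(u)=\frac{\det H(u)}{(p-1)\,|\nabla Q(u)|^d}.$$

Average over $e$, change variables, and use isotropy. For measurable $f\ge0$ and $u_0=(1,0,\dots,0)$, this gives

$$\mathbb Ef(\alpha)=\mathbb E\big[f\big(\angle(u_0,\nabla Q(u_0))\big)\,J(u_0)\big]. \tag{B.4}$$

**Step 2: the Poisson computation.** Write the points of $\Pi$ with positive first coordinate as $x_j^{1/p}\,\bar T_j$. The $x_j$ form a Poisson process with intensity proportional to $x^{-\beta-1}dx$, and the marks $T_j$ are independent copies of $T$. After rescaling $\Pi$, we may take this intensity $\ell$ to satisfy, for $\operatorname{Re}z>0$,

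$$\int(1-e^{-zx})\,\ell(dx)=z^\beta,\qquad\int xe^{-zx}\,\ell(dx)=\beta z^{\beta-1}.$$

We have $\nabla Q(u_0)=\sum x_j\bar T_j$ and $H(u_0)=(p-1)V$, where $V=\sum x_j\bar T_j\bar T_j^\top$. Put $M=\sum x_jT_j/\sum x_j$. By (B.4) and rotation invariance,

$$\mathfrak g(dz)=(p-1)^{d-1}\,\mathbb E\Big[\frac{\det V}{(\sum x_j)^d};\ M\in dz\Big].$$

With $\tau_j=1+ik\cdot T_j$, it follows that

$$\hat{\mathfrak g}(k)=(p-1)^{d-1}\,\mathbb E\frac{\det V}{(\sum x_j\tau_j)^d}=\frac{(p-1)^{d-1}}{\Gamma(d)}\int_0^\infty s^{d-1}\,\mathbb E\big[\det V\,e^{-s\sum x_j\tau_j}\big]\,ds.$$

Expand $\det V$ by (F4), apply (F2), and use (F4) again. The last expectation equals

$$(\beta s^{\beta-1})^d\,\det A(k)\,e^{-m(k)s^\beta}.$$

Integrating in $s$ and using $(p-1)\beta=\nu-\beta$ gives (B.3). At $k=0$ all terms are non-negative and the result is finite. This shows that $\mathfrak g$ is finite and justifies the interchanges for every $k$.

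**Step 3: the case $p=\infty$.** The function $\hat{\mathfrak g}$ is the Fourier transform of the image of $\mathfrak g\otimes\mathrm{Gamma}(d)$ under $(z,s)\mapsto sz$. As $p\to\infty$, the right side of (B.3) converges to its value at $\beta=0$, which is continuous in $k$. By Lévy's theorem the image measures are tight, and hence so are the measures $\mathfrak g$. By Lemma A.1 they converge vaguely to the measure $\mathfrak g$ for $p=\infty$. The convergence is therefore weak, and (B.3) holds for $p=\infty$.

**Step 4: reduction to one variable.** Let $\Psi(k)=C(|k|)\,k$. Gaussian integration by parts, conditionally on $\sigma$, gives

$$\Psi(k)=(\nu-\beta)\frac{\mathbb E[T\tau^\beta]}{i\beta\,m(k)}\quad(\beta>0),\qquad\Psi(k)=\frac\nu i\,\mathbb E[T\log\tau]\quad(\beta=0). \tag{B.5}$$

In both cases $\Psi$ is $C^1$, with

$$\nabla\Psi=\frac{\nu-\beta}m\Big(\mathbb E[TT^\top\tau^{\beta-1}]-\frac1m\,\mathbb E[T\tau^\beta]\,\mathbb E[T\tau^{\beta-1}]^\top\Big).$$

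Add to the first column of $A(k)$ the other columns multiplied by $ik_1,\dots,ik_{d-1}$. That column becomes $(m,\mathbb E[T\tau^\beta])$. Taking the Schur complement of $m$ turns (B.3) into

$$\hat{\mathfrak g}(k)=\det\nabla\Psi(k).$$

At $|k|=t$, the matrix $\nabla\Psi$ has the radial eigenvalue $C(t)+tC'(t)$ and $d-2$ transverse eigenvalues equal to $C(t)$. ∎

### B.4 Proof of Theorem 3.5

**Part (i).** Suppose first that $\beta>0$. In Step 2 above, write each $T_j$ as $\sigma_j$ times a standard Gaussian vector, and order the $x_j$ decreasingly. Set

$$q_j=\frac{x_j}{\sum_lx_l},\qquad s_1=\sum_jq_j\sigma_j^2,\qquad s_2=\sum_jq_j^2\sigma_j^2 .$$

By (F2),

$$\mathbb E\frac{s_1}{1+ik\cdot M}=\mathbb E\frac{\sum x_j\sigma_j^2}{\sum x_j\tau_j}=\int_0^\infty\beta s^{\beta-1}\,\mathbb E[\sigma^2\tau^{\beta-1}]\,e^{-ms^\beta}ds=\frac{C(|k|)}{\nu-\beta}.$$

For $\beta=0$, the first and last expressions agree if we take $M=T$ and $s_1=s_2=\sigma^2$.

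In both cases, $M$ has law $\mathcal N(0,s_2I)$ conditionally on $(s_1,s_2)$. Writing $\mathbb E'$ for this conditional expectation, we have

$$k\,\mathbb E'(1+ik\cdot M)^{-1}=(is_2)^{-1}\,\mathbb E'[M\log(1+ik\cdot M)].$$

The Jacobian matrix of the right side is $s_2^{-1}\mathbb E'[MM^\top/(1+ik\cdot M)]$, and its entries are bounded by $1$. Since $\mathbb Es_1<\infty$, we obtain

$$\nabla\Psi(k)=\int\frac{yy^\top}{1+ik\cdot y}\,\zeta(dy),\qquad\zeta(dy)=(\nu-\beta)\,\mathbb E\Big[\frac{s_1}{s_2};\ M\in dy\Big]. \tag{B.6}$$

The measure $\zeta$ is a mixture of centred isotropic Gaussian laws and has finite second moments. It also has finite mass $|\zeta|$. This is clear for $\beta=0$. For $\beta>0$, the bound $s_2\ge q_1^2\sigma_1^2$ shows that $\mathbb E[s_1/s_2]$ is at most a constant times $\mathbb Eq_1^{-2}$. Given $x_1$, the sum $q_1^{-1}-1=\sum_{j\ge2}x_j/x_1$ has mean and variance proportional to $x_1^{-\beta}$, which is an exponential variable. Hence $\mathbb Eq_1^{-2}<\infty$.

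Since $\zeta$ is centred, the column operation of Step 4 gives the first equality below. The second follows from (F4) and (F5):

$$\hat{\mathfrak g}(k)=\frac1{|\zeta|}\det\int\frac{\bar y\bar y^\top}{1+ik\cdot y}\,\zeta(dy)=\frac{((d-1)!)^2}{|\zeta|\,d!}\int\operatorname{Vol}(S)\int_S\frac{dz}{(1+ik\cdot z)^d}\ d\zeta^{\otimes d},$$

where $S$ is the convex hull of $y_1,\dots,y_d$.

This transform determines a finite rotation invariant measure. Indeed, as in Step 3, it determines the distribution of $s|z|$, where $s$ is an independent $\mathrm{Gamma}(d)$ variable, and the characteristic function of $\log s$ has no zeros. Thus $\mathfrak g$ has a density $g(|z|)$ of the stated form. In the coordinates $z=\omega\tan\alpha$, surface measure on the hemisphere is $(1+|z|^2)^{-d/2}dz$, so $u(e)$ has density $g(\tan\alpha)$. By Lemma A.2, $g$ is strictly decreasing, and hence positive.

For $p=\infty$, the measure $\zeta$ is proportional to the law of $T$. If also $d=2$, then for $z\ge0$,

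$$g(z)\propto\mathbb E[(y_2-y_1)\mathbf 1\{y_1<z<y_2\}]=\mathbb E[T;\,T>z]\propto(1+z^2)^{-\nu/2}=\cos^\nu\alpha .$$

**Part (ii).** We claim that

$$C(1)=1,\qquad C(1)+C'(1)=\kappa. \tag{B.7}$$

Since $C$ does not depend on $d$, we may compute with $d=2$ and $k=1$. Then $T$ has density proportional to $(1+x^2)^{-1-\nu/2}$. Put $m_s=\mathbb E\tau^s$. For $f(x)=(1+ix)^s$ with $s<1$, integration by parts gives

$$\mathbb E[(1+T^2)f'(T)]=\nu\,\mathbb E[Tf(T)].$$

Since $1+T^2=\tau(2-\tau)$ and $iT=\tau-1$, this reads

$$(\nu-s)\,m_{s+1}=(\nu-2s)\,m_s .$$

For $\beta>0$, formula (B.5) now gives

$$C(1)=\frac{\nu-\beta}{\beta}\Big(1-\frac{m_{\beta+1}}{m_\beta}\Big)=1.$$

The case $\beta=0$ follows by continuity in $\beta$. Next, $\det A(1)=m_\beta^2-m_{\beta-1}m_{\beta+1}$. By (B.3) and Lemma 3.4,

$$C(1)+C'(1)=(\nu-\beta)\Big(1-\frac{\nu+1-\beta}{\nu+2-2\beta}\cdot\frac{\nu-2\beta}{\nu-\beta}\Big)=\frac\nu{\nu+2-2\beta}=\kappa .$$

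This proves (B.7).

Return to general $d$. Apply Lemma A.3 conditionally on $\alpha$, with $\tan a=t\tan\alpha$. Lemma 3.4 becomes

$$\mathbb E\,\frac{\cos^2\alpha-t^2\sin^2\alpha/(d-1)}{(\cos^2\alpha+t^2\sin^2\alpha)^{1+d/2}}=\big(C(t)+tC'(t)\big)\,C(t)^{d-2}. \tag{B.8}$$

At $t=1$ this says that $1-\frac d{d-1}\mathbb E\sin^2\alpha=\kappa$. The matrix identity follows by rotational symmetry about $e$.

**Part (iii).** In (B.8), take $t^2=1+2x/d$ with $x\ge0$ fixed. The left side is $\mathbb E[\cos^2\alpha\ e^{-x\sin^2\alpha}]+O(1/d)$. By (B.7), the right side tends to $\kappa e^{-x(1-\kappa)}$.

Let $P$ be any subsequential limit law of $\sin^2\alpha$ on $[0,1]$. By uniqueness of Laplace transforms, $(1-s)P(ds)=\kappa\,\delta_{1-\kappa}(ds)$. Hence $P(\{1-\kappa\})=1$, and $\tan^2\alpha\to(1-\kappa)/\kappa=2\gamma$ in probability. ∎

### B.5 Proofs of Theorem 4.1 and Corollary 4.2

**Theorem 4.1.** The convergence follows from (2.2) and (3.1). Part (i) holds because $u(e)$ has a density. Part (iii) follows from Theorem 3.5(iii) and $\mathbb E\omega_1^2=1/(d-1)$.

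For part (ii), let $e$ and $e'$ be unit vectors at angles $\vartheta<\vartheta'$ from $e_*$. By Theorem 3.5(i), $u(e)$ has density $f(u\cdot e)$, where $f$ vanishes on $[-1,0]$ and is positive and strictly increasing on $(0,1]$.

Let $u\mapsto u'$ be the reflection that exchanges $e$ and $e'$, and let $\mathbb H$ be the hemisphere $\{u:u\cdot(e-e')>0\}$. It contains $e$ and $e_*$. For $u\in\mathbb H$, we have $u\cdot e>u\cdot e'$ and $u\cdot e_*>u'\cdot e_*$. Hence, for every bounded non-decreasing function $h$,

$$\mathbb Eh(u(e)\cdot e_*)-\mathbb Eh(u(e')\cdot e_*)=\int_{\mathbb H}\big(f(u\cdot e)-f(u\cdot e')\big)\big(h(u\cdot e_*)-h(u'\cdot e_*)\big)\,du\ \ge0 .$$

If $h$ is strictly increasing, the integrand is positive near $e$. Since $x\mapsto F_\nu(-\Delta x)$ is strictly decreasing, (ii) follows. ∎

**Corollary 4.2.** Let $\alpha$ be the angle for $p=\infty$. By dominated convergence, we can fix $\Delta$ so large that the three numbers

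$$F_\nu(-\Delta),\qquad\mathbb EF_\nu(-\Delta\cos\alpha),\qquad\mathbb E\log_2(1+e^{-\Delta-W_1})$$

are below $\epsilon$. For $\delta\in(0,1)$, take

$$\Sigma=\operatorname{diag}(1,\delta^2,1,\dots,1),\qquad e_*=(\sqrt{1-\delta^2},\delta,0,\dots,0),$$

and set $\mu=\Delta\,\Sigma^{1/2}e_*$ and $v=\Sigma^{-1/2}e_*$.

The source $v=\Sigma^{-1}\mu/\Delta$ is Bayes-optimal, and its error is the first number. By Theorem 4.1, the second number is the limiting mean error of the exponential loss without a source.

For the logistic loss, $L(w)\le\mathcal R[w]/\log2$ for every $w$. By Proposition 3.1, almost surely $\lim_n\mathcal R[\hat w_n]\le\mathcal R[v]$, and $\mathcal R[v]/\log2$ is the third number.

For the exponential loss with the source,

$$\Sigma^{-1/2}b=\Delta e_*+2\lambda\Sigma^{-1}e_* .$$

As $\delta\to0$, the second coordinate of this vector is at least $2\lambda/\delta$, while the others stay bounded. Hence $\vartheta\to\pi/2$. The mean $\mathbb EL_\vartheta$ is continuous in $\vartheta$, and $\mathbb EL_{\pi/2}=1/2$ by the symmetry of $\omega_1$. It suffices to take $\delta$ small. ∎
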